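# How Local Is the Acceleration of NAG-free? Tight Bounds Near Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

NAG-free runs Nesterov's method with the strong convexity parameter $m$ replaced by the smallest secant ratio observed so far. It is known to accelerate in an unquantified neighborhood of the minimizer. For known smoothness $L$ and $\kappa=L/m$, we determine up to constant factors how many iterations it needs to reduce the objective gap by a factor $\varepsilon$, on quadratics and on three classes of functions close to them.

On quadratics, the worst case over instances and initial estimates is $\Theta(\sqrt{\kappa\log(1/\varepsilon)\log(\kappa/\varepsilon)})$. If the Hessian stays within $\chi m$ of its value at the minimizer, where $\chi\le1$, the complexity gains the additive term $\Theta(\chi^{2/5}\kappa^{3/5}\log(1/\varepsilon))$. Acceleration therefore survives Hessian perturbations of order $m\kappa^{-1/4}$ and no larger. For Hessians that are Hölder at the minimizer, or Lipschitz, we obtain matching bounds on the transient, in the range where it is at most $\kappa^{3/5}$. These give the size of the region of acceleration. Finally, replacing the secant ratio by a Rayleigh quotient removes the additive term for all $\chi\le1$.

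## 1 Introduction

Nesterov's accelerated gradient method (NAG) reduces the objective gap of an $L$-smooth, $m$-strongly convex function by a factor $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, provided that its momentum is tuned to $m$ [Nesterov, 2018]. Responding to a question of d'Aspremont et al. [2021], Cavalcanti, Lessard and Wilson [2025] introduced NAG-free, which estimates $m$ from consecutive gradients and never restarts.

Their Theorem 4.1 gives NAG-free the global rate of gradient descent. Their Theorem 4.6 gives an accelerated rate near the minimizer, by treating the objective as a perturbed quadratic. It assumes that the Hessian is Lipschitz at the minimizer, and it places three further conditions on the estimates, the spectrum and the initial point. A later version allows a Hölder Hessian, as reported by Benedetti et al. [2026].

Other restart-free methods have since achieved global acceleration through additional mechanisms. Kuruzov et al. [2026b] aggregate affine minorants. Benedetti et al. [2026] add a progress test that uses the optimal value, improving on the $\kappa^{3/4}$ bound of Barré et al. [2020]. Non-acceleration results are known for the heavy-ball method [Goujaud et al., 2023] and for subspace optimization [Kuruzov et al., 2026a]. We know of none in the literature for NAG-free, although Benedetti et al. remark that curvature tests can miss flat directions of convex functions. This leaves the question:

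> *How close to a quadratic must a function be for secant estimates alone to produce acceleration?*

**Contributions** We answer this question with matching bounds.

1. **Lower bounds.** NAG-free can need $\Omega(\kappa^{3/5}\log(1/\varepsilon))$ iterations on a $C^\infty$ function whose Hessian is everywhere within $m/100$ of one fixed matrix. Even on a quadratic it can need $\Omega(\sqrt{\kappa\log\kappa})$ iterations to gain a constant factor.
2. **Matching upper bounds.** We prove explicit guarantees that need none of the three further conditions above. Together with the lower bounds, they locate the boundary of the region of acceleration, including its logarithmic factors.
3. **A separation between estimators.** Cavalcanti et al. close by asking whether a Rayleigh quotient would be a better estimator. On nearly quadratic functions, we prove that it is polynomially better in the worst case.

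## 2 Problem statement

Let $\mathcal F(L,m)$ be the set of $L$-smooth, $m$-strongly convex functions on a Euclidean space. Throughout, $f\in\mathcal F(L,m)$ is twice continuously differentiable, $x^\star$ is its minimizer, $\kappa=L/m\ge4$ and $0<\varepsilon\le1/8$. The algorithm receives $L$. Given $x_0\ne x^\star$, put
$$\Delta=f(x_0)-f(x^\star),\qquad R=\sqrt{\Delta/m}.$$
The length $R$ measures the initial sublevel set, which lies within distance $\sqrt2R$ of $x^\star$.

**Definition 2.1** (Iteration count)**.** $N$ is the first $t$ for which the iterate $y_t$ of Algorithm 1 below satisfies $f(y_t)-f(x^\star)\le\varepsilon\Delta$.

> **Problem statement.** Determine the largest possible value of $N$, up to constant factors, in terms of $\kappa$, $\varepsilon$ and the deviation of $f$ from a quadratic.

## 3 The NAG-free algorithm and how it stalls

**Algorithm 1** NAG-free [Cavalcanti et al., 2025]. Given $x_0=y_0$ and $m_0\in[m,L]$, iterate
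$$y_{t+1}=x_t-\frac{\nabla f(x_t)}L,\qquad x_{t+1}=y_{t+1}+\frac{\sqrt L-\sqrt{m_t}}{\sqrt L+\sqrt{m_t}}\,(y_{t+1}-y_t),$$
$$c_{t+1}=\frac{\|\nabla f(x_{t+1})-\nabla f(x_t)\|}{\|x_{t+1}-x_t\|},\qquad m_{t+1}=\min(m_t,c_{t+1}).$$

If $x_{t+1}=x_t$, we keep $m_{t+1}=m_t$. The original method takes for $m_0$ the secant ratio between $x_0$ and a uniform point of $x_0+[0,10^{-6}]^d$. We call this the *sampled initialization*.

**Stalling intuition.** Take $L=1$ and suppose that $m_t$ stays near $a^2\gg m$. Two effects combine.

1. **Overdamping.** A direction of curvature about $m$ contracts by only about $m/a$ per iteration [O'Donoghue and Candès, 2015].
2. **Resonance.** A direction of curvature $a$ oscillates with frequency about $\sqrt a$ and damping about $a$. If its speed is at least $2a$ times that of the slow direction, it keeps $c_t$ from falling below about $a^2$. A weak ripple in the objective sustains this oscillation if the slow direction crosses it at the resonant frequency.

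The ripple changes the Hessian by $O(a^{5/2})$. Equating this with $m$ gives $a\approx\kappa^{-2/5}$, and hence $a/m\approx\kappa^{3/5}$ iterations per constant factor of progress.

## 4 Convergence guarantees and their limits

This section states the results with proof sketches. Complete proofs are in Appendices A and B.

We use three alternative assumptions, each with a dimensionless parameter $\chi\ge0$. They are required only for points $x,x'$ within distance $2R$ of $x^\star$.

**Assumption 4.1** (Nearly constant Hessian)**.** $\|\nabla^2f(x)-\nabla^2f(x^\star)\|\le\chi m$.

**Assumption 4.2** (Hölder at the minimizer)**.** $\|\nabla^2f(x)-\nabla^2f(x^\star)\|\le\chi m\,(\|x-x^\star\|/R)^q$ for a fixed $q\in(0,1]$.

**Assumption 4.3** (Lipschitz Hessian)**.** $\|\nabla^2f(x)-\nabla^2f(x')\|\le\chi m\,\|x-x'\|/R$.

**On the assumptions.** Quadratics satisfy all three with $\chi=0$. Assumption 4.2 with $q=1$ is the Hessian condition of Cavalcanti et al., with $\chi=L_HR/m$ for their constant $L_H$. Assumption 4.3 is the usual two-point condition. The last two turn out to give very different regions of acceleration.

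**Notation.** Let
$$S=\sqrt{\kappa\log(1/\varepsilon)\log(\kappa/\varepsilon)},\qquad
X=\begin{cases}\chi^{2/5}\kappa^{3/5}\log(1/\varepsilon)&\text{under Assumption 4.1,}\\ \chi^{2/5}\kappa^{3/5}&\text{under Assumption 4.2,}\\ \chi^{1/4}\kappa^{1/2}&\text{under Assumption 4.3.}\end{cases}$$
Implied constants are absolute, except that they may depend on $q$ under Assumption 4.2.

### 4.1 Upper bounds

**Theorem 4.4.** *Under any one of Assumptions 4.1 to 4.3, for every $\chi\ge0$ and every $m_0\in[m,L]$,*
$$N=O(S+X).$$

*Proof sketch.* When $m_t$ is small, the mechanical energy halves quickly. When $m_t$ is large, we apply a weighted NAG potential to the differences of the iterates. On a quadratic, the inequality $c_{t+1}\ge m_{t+1}$ makes this potential contract at a rate of order $\sqrt{m_t/L}$, even though $f$ need not be $m_t$-strongly convex. We bound the effect of Hessian variation on this contraction and balance the two regimes. □

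### 4.2 Lower bounds

**Theorem 4.5.** *Fix one of Assumptions 4.1 to 4.3. Let $\chi\le1$ in the first two cases, and $\chi\le\kappa^{2/5}$ in the third. There are a $C^\infty$ function $f\in\mathcal F(L,m)$ in dimension at most four, a point $x_0$ and an estimate $m_0\in[m,L]$ such that the assumption holds on the whole space and*
$$N=\Omega(S+X).$$
*The function is quadratic near $x^\star$, and is a quadratic if $\chi=0$. If $X/S$ exceeds an absolute constant, one may take $m_0=L$. In higher dimension, the same bound holds with probability at least $0.99$ under the sampled initialization.*

*Proof sketch.* For the term $S$, two freely oscillating directions hide a slow one until they have decayed by a power of $\kappa$. For the term $X$, we build the ripple of Section 3 while the algorithm runs, which keeps it in phase with the iterates. □

A local guarantee with an accelerated rate and a prefactor polynomial in $\kappa$ amounts to $N=O(\sqrt\kappa\log(\kappa/\varepsilon))$. The two theorems show exactly when such a guarantee holds.

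**Corollary 4.6** (Region of acceleration)**.** *Let $\chi$ depend on $\kappa\to\infty$. The worst-case value of $N$ is $O(\sqrt\kappa\log(\kappa/\varepsilon))$, uniformly in $\varepsilon$, if and only if the corresponding condition holds:*

| Assumption | Condition |
|---|---|
| 4.1, nearly constant Hessian | $\chi=O(\kappa^{-1/4})$ |
| 4.2, Hölder at the minimizer | $\chi=O(\kappa^{-1/4}\log^{5/2}\kappa)$ |
| 4.3, Lipschitz Hessian | $\chi=O(\log^4\kappa)$ |

*Proof.* Sufficiency follows from Theorem 4.4 and $S\le\sqrt\kappa\log(\kappa/\varepsilon)$. For necessity, apply Theorem 4.5 with $\varepsilon=1/(2\kappa)$ in the first row and $\varepsilon=1/8$ in the others. The classes grow with $\chi$, so values beyond the range of Theorem 4.5 are excluded as well. □

Under the Hessian condition of Cavalcanti et al., the region is thus $R=O(\kappa^{-1/4}\log^{5/2}\kappa\cdot m/L_H)$. This is polynomially smaller than the distance $m/L_H$ over which the Hessian can change by $m$.

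### 4.3 The Rayleigh quotient estimator

**Theorem 4.7.** *In Algorithm 1, replace $c_{t+1}$ by*
$$\frac{\langle\nabla f(x_{t+1})-\nabla f(x_t),\,x_{t+1}-x_t\rangle}{\|x_{t+1}-x_t\|^2}.$$
*Under Assumption 4.1 or 4.2 with $\chi\le1$, and for every $m_0\in[m,L]$, the resulting method has $N=O(S)$.*

*Proof sketch.* The Rayleigh quotient makes the unweighted potential contract. That potential tolerates Hessian errors of order $m_t$. □

## 5 Conclusion

The local acceleration of NAG-free extends to the regions of Corollary 4.6 and no further. On nearly quadratic functions, the polynomial loss is caused by the choice of secant ratio, since the Rayleigh quotient avoids it with the same storage.

Our lower bounds concern NAG-free and are not oracle lower bounds. We do not claim that Theorem 4.4 is tight beyond the stated ranges of $\chi$, and we do not determine the complexity on all of $\mathcal F(L,m)$. The quadratic lower bound uses a small initial estimate, which the sampled initialization can produce. We have not proved it for $m_0=L$.

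## A Upper bounds

In both appendices we normalize $L=1$, $m=1/\kappa$, $x^\star=0$ and $f(x^\star)=0$. The numbers $a_t=\sqrt{m_t}\in[\kappa^{-1/2},1]$ are nonincreasing, and the momentum is $\beta_t=(1-a_t)/(1+a_t)$. Define
$$u_t=x_{t+1}-x_t,\quad v_t=y_{t+1}-y_t,\quad p_t=x_t-y_t,\quad H_t=\int_0^1\nabla^2f(x_t+\theta u_t)\,d\theta .$$
Algorithm 1 gives
$$\nabla f(x_t)=p_t-v_t,\quad p_{t+1}=\beta_tv_t,\quad u_t=(1+\beta_t)v_t-p_t,\quad v_{t+1}=(I-H_t)u_t, \tag{1}$$
$$\|H_tu_t\|\ge a_{t+1}^2\|u_t\|. \tag{2}$$

### A.1 Small estimates

Let $E_t=f(y_t)+\frac12\|p_t\|^2$, so that $E_0=\Delta$. The next proof uses standard energy and anchor arguments for inertial methods, as in Alvarez and Attouch [2001].

**Lemma A.1.** *The sequence $E_t$ is nonincreasing, and:*

1. $\|v_t\|^2\le2E_t$, $\|p_t\|^2\le2E_t$ *and* $\|x_t\|\le2\sqrt{\kappa E_t}$;
2. $\sum_{i\ge n}a_i\|u_i\|^2\le24E_n$;
3. $E_t\le8\kappa a_nE_n/(t-n)$ *for* $t>n$.

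*Proof.* Smoothness and convexity give, for every $z$,
$$f(y_{t+1})\le f(z)+\tfrac12\|x_t-z\|^2-\tfrac12\|y_{t+1}-z\|^2. \tag{3}$$
With $z=y_t$, this reads $f(y_{t+1})+\frac12\|v_t\|^2\le E_t$. Since $1-\beta_t^2\ge a_t$,
$$E_{t+1}\le E_t-\tfrac12a_t\|v_t\|^2,\qquad \sum_{i\ge n}a_i\|v_i\|^2\le2E_n. \tag{4}$$
Item 1 follows, using $\|x_t\|\le\sqrt{2\kappa f(y_t)}+\|p_t\|$. For item 2, use $\|u_i\|^2\le6\|v_i\|^2+3\|p_i\|^2$, together with $a_{i+1}\|p_{i+1}\|^2\le a_i\|v_i\|^2$ and $\|p_n\|^2\le2E_n$.

For item 3, put
$$J_t=\tfrac12\|x_t\|^2-\tfrac{\beta_t}2\|y_t\|^2=\langle p_t,y_t\rangle+\tfrac{1-\beta_t}2\|y_t\|^2+\tfrac12\|p_t\|^2.$$
We have $\|x_{t+1}\|^2=(1+\beta_t)\|y_{t+1}\|^2-\beta_t\|y_t\|^2+\beta_t(1+\beta_t)\|v_t\|^2$. Combining this with $\beta_{t+1}\ge\beta_t$ and with (3) at $z=0$ gives
$$E_{t+1}\le J_t-J_{t+1}+\tfrac32\|v_t\|^2.$$
Moreover $|\langle p_t,y_t\rangle|\le\sqrt\kappa E_t$, so $-\sqrt\kappa E_t\le J_t\le(\sqrt\kappa+2\kappa a_t+1)E_t$. Summing, and using (4) with $a_i\ge\kappa^{-1/2}$,
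$$(t-n)E_t\le(2\kappa a_n+5\sqrt\kappa+1)E_n\le8\kappa a_nE_n.\qquad\square$$

In particular, all segments $[x_t,x_{t+1}]$ lie within distance $2R$ of the minimizer.

### A.2 Large estimates

Let $H$ be symmetric with $0\preceq H\preceq I$, and let $a\in(0,1]$. With $A=H+a^2I$ and $w=(1+a)p_t-v_t$, define
$$\Psi_t(H,a)=\langle(I+H)Av_t,v_t\rangle+\|w\|^2,\qquad \Phi_t(H,a)=\langle(I+H)Av_t,Av_t\rangle+\langle Aw,w\rangle .$$
The function $\Psi$ is a modification of the usual NAG potential [Bansal and Gupta, 2019], evaluated on differences of iterates. The function $\Phi$ is the same form weighted by $A$.

We have $p_t=(v_t+w)/(1+a)$ and, if $a=a_t$, also $u_t=(v_t-w)/(1+a)$. Hence, for $a=a_t$,
$$a\max(\|v_t\|,\|p_t\|,\|u_t\|)\le\sqrt{\Psi_t},\qquad a^2\Psi_t\le\Phi_t\le2\Psi_t. \tag{5}$$
Now $f(y_t)\le\frac\kappa2\|\nabla f(y_t)\|^2$ and $\|\nabla f(y_t)\|\le\|v_t\|+2\|p_t\|$. Together with (5) and Lemma A.1, these give, again for $a=a_t$,
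$$E_t\le5\kappa^2\Psi_t\le5\kappa^3\Phi_t,\qquad \Phi_t\le2\Psi_t\le52E_t. \tag{6}$$

**Lemma A.2.** *Let $a=a_t$ and $\|H_t-H\|\le\eta$. Then*
$$\Phi_{t+1}(H,a)\le\Big(1-\frac a{25}+3(a-a_{t+1})+\frac{146\eta^2}{a^4}\Big)\Phi_t(H,a).$$

*Proof.* Work in an orthonormal eigenbasis of $H$. Consider one coordinate, with eigenvalue $h$, and put $b=h+a^2\le2$. Write $u,v,w,e$ for this coordinate of $u_t$, $v_t$, $w$ and $(H_t-H)u_t$. It contributes
$$Q=(1+h)bv^2+w^2$$
to $\Psi_t$, and $bQ$ to $\Phi_t$. By (1), $v=(1+a)u+w$, and the next values of $v$ and $w$ are $v^\circ-e$ and $w^\circ+e$, where
$$v^\circ=(1-h)u,\qquad w^\circ=(h-a^2)u+(1-a)w.$$
Let $Q^\circ$ be the value of the form at $(v^\circ,w^\circ)$. Put $z=w+au$ and $D=z^2+hu^2$. Expanding both sides verifies the identity
$$bv^2+w^2-b(v^\circ)^2-(w^\circ)^2=2aD+h(w+2au)^2+h(1-h)bu^2.$$
Add $hb(v^2-(v^\circ)^2)$ and use $(1-h)^2\le1-h$. This gives
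$$Q-Q^\circ\ge2aD+D',\qquad\text{where } D'=h\big[(w+2au)^2+bv^2\big].$$
Since $v=u+z$ and $w=z-au$,
$$Q\le10z^2+(4h+6a^2)u^2=10D+6(a^2-h)u^2.$$
Since $w^2\le2(w+2au)^2+8a^2u^2$, we also have $hQ\le8(aD+D')$. Therefore
$$Q-Q^\circ\ge aD+\frac{hQ}8\ge\frac{a+h}{10}Q-\frac{3a}5(a^2-h)u^2.$$
The true next value satisfies $\sqrt{Q^+}\le\sqrt{Q^\circ}+\sqrt5|e|$, and $Q^\circ\le Q$. Thus
$$Q^+\le\Big(1-\frac{a+h}{10}\Big)Q+\frac{3a}5(a^2-h)u^2+2|e|\sqrt{5Q}+5e^2. \tag{7}$$

Multiply (7) by $b$. Note that $b(a^2-h)=a^4-h^2$. Because $b\le a+h$,
$$2b|e|\sqrt{5Q}\le\frac{a+h}{20}\,bQ+100e^2.$$
Summing over coordinates yields
$$\Phi_{t+1}\le\Big(1-\frac a{20}\Big)\Phi_t+\frac{3a}5\big(a^4\|u_t\|^2-\|Hu_t\|^2\big)+110\eta^2\|u_t\|^2.$$
By (2), $\|Hu_t\|\ge(a_{t+1}^2-\eta)\|u_t\|$, so
$$a^4\|u_t\|^2-\|Hu_t\|^2\le2a^2\|u_t\|\big(a^2\|u_t\|-\|Hu_t\|\big)\le2a^2\big(2a(a-a_{t+1})+\eta\big)\|u_t\|^2.$$
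Finally, use $a^4\|u_t\|^2\le\Phi_t$ from (5), and $\frac{6\eta}{5a}\le\frac a{100}+\frac{36\eta^2}{a^4}$. □

**Lemma A.3.** *If $0<a'\le a$, replacing $a$ by $a'$ multiplies each of $\Phi_t$ and $\Psi_t$ by at most $(a/a')^2$. If $0\preceq H'\preceq I$ and $\|H'-H\|\le\eta$, then $\Phi_t(H',a)\le e^{4\eta/a^2}\Phi_t(H,a)$.*

*Proof.* Decreasing $a$ decreases the eigenvalues of $A$ and changes $w$ by $(a'-a)p_t$. From $p_t=(v_t+w)/(1+a)$ we get $a\|p_t\|\le\sqrt{\Psi_t}$ and $a\|A^{1/2}p_t\|\le\sqrt{\Phi_t}$. So the square root of either form grows by a factor of at most $1+(a-a')/a\le a/a'$.

For the second claim, let $A'=H'+a^2I$. Then $A'\preceq(1+\eta/a^2)A$ and $I+H'\preceq(1+\eta)(I+H)$. Also $\|(A'-A)v_t\|\le(\eta/a^2)\|Av_t\|$. Each term of $\Phi_t$ therefore grows by a factor of at most $(1+\eta)(1+\sqrt2\eta/a^2)^2\le e^{4\eta/a^2}$. □

**Lemma A.4.** *Let $n<t$.*

1. *Suppose that $\|H_i-H\|\le\eta$ for a fixed $0\preceq H\preceq I$ and all $i\ge n$, and that $a_t^5\ge7300\eta^2$. Then*
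$$E_t\le e^9\kappa^4\exp\big(-(t-n)a_t/50\big)E_n. \tag{8}$$
2. *If the Hessian is $M$-Lipschitz within distance $2R$ of the minimizer, then (8) holds with the additional factor $\exp(4800M^2E_n/a_t^6)$.*

*Proof.* For item 1, apply Lemmas A.2 and A.3 to $\Phi_i(H,a_i)$ for $n\le i<t$. Here $146\eta^2/a_i^4\le a_i/50$. The factors $(a_i/a_{i+1})^2$ have product at most $\kappa$, and the terms $3(a_i-a_{i+1})$ have sum at most $3$. Now use (6) and $260e^3\le e^9$.

For item 2, follow $\Phi_i(H_i,a_i)$ instead. Lemma A.2 applies with $\eta=0$. Comparing both matrices with $\nabla^2f(x_{i+1})$ gives $\|H_{i+1}-H_i\|\le\frac M2(\|u_i\|+\|u_{i+1}\|)$. By Lemma A.3, changing the matrix adds to the exponent at most
$$\frac{2M(\|u_i\|+\|u_{i+1}\|)}{a_{i+1}^2}\le\frac{a_i}{50}+\frac{100M^2}{a_t^6}\big(a_i\|u_i\|^2+a_{i+1}\|u_{i+1}\|^2\big).$$
Sum over $i$ using item 2 of Lemma A.1, and conclude as before. □

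### A.3 Main results

*Proof of Theorem 4.4.* Put $\Lambda=9+4\log\kappa+\log(1/\varepsilon)$. Under Assumptions 4.1, 4.2 and 4.3 respectively, define for $j\ge0$
$$k_j=6\chi^{2/5}\kappa^{1/10},\qquad k_j=8\chi^{2/5}\kappa^{1/10}2^{-qj/5},\qquad k_j=\chi^{1/4}2^{-j/8}.$$

*Claim.* Suppose that $E_n\le2^{-j}\Delta$ and $k\ge\max(k_j,1)$. Then within $O(\sqrt\kappa(\Lambda/k+k))$ iterations after $n$, either $E_t\le\varepsilon\Delta$ or $a_t\le k/\sqrt\kappa$.

Suppose that neither holds at some $t>n$. Under Assumption 4.1, item 1 of Lemma A.4 applies with $H=\nabla^2f(0)$ and $\eta=\chi m$. Under Assumption 4.2 it applies with $\eta=2\chi m2^{-qj/2}$, by item 1 of Lemma A.1. Both cases give $t-n\le50\sqrt\kappa\Lambda/k$. Under Assumption 4.3 we have $M=\chi m/R$, so $M^2E_n/a_t^6\le k_j^8/k^6\le k^2$. Item 2 of Lemma A.4 gives $t-n\le50\sqrt\kappa(\Lambda/k+4800k)$. This proves the claim.

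Once $a_t\le k/\sqrt\kappa$, every further halving of $E_t$ takes $O(k\sqrt\kappa)$ iterations, by item 3 of Lemma A.1. Let $k_*=\sqrt{\Lambda/\log(1/\varepsilon)}\ge1$.

Under Assumption 4.1, take $n=j=0$ and $k=\max(k_0,k_*)$. Then
$$N=O\big(\sqrt\kappa\,(\Lambda/k+k\log(1/\varepsilon))\big)=O(S+X).$$

Under the other two assumptions, $k_j$ decreases geometrically. While $k_j>k_*$, use $k=k_j$ to pass from energy $2^{-j}\Delta$ to $2^{-j-1}\Delta$, unless the target is reached first. These stages cost in total
$$O\Big(\sqrt\kappa\sum_{j:\,k_j>k_*}(\Lambda/k_j+k_j)\Big)=O\big(\sqrt\kappa(\Lambda/k_*+k_0)\big)=O(S+X).$$
At the first $j$ with $k_j\le k_*$, use $k=k_*$ for the rest of the run. This costs $O(S)$. □

*Proof of Theorem 4.7.* The new estimates are still nonincreasing and lie in $[m,1]$. Hence Lemmas A.1 and A.3 and inequalities (5) to (7) remain valid. Take $H=\nabla^2f(0)$ and $\eta=2m$, so that $\|H_t-H\|\le\eta$ for all $t$. The estimator gives $\langle Hu_t,u_t\rangle\ge(a_{t+1}^2-\eta)\|u_t\|^2$.

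Let $a=a_t$. Sum (7) without the weight $b$, and use Cauchy–Schwarz and (5):
$$\Psi_{t+1}(H,a)\le\Big(1-\frac a{10}+\frac65(a-a_{t+1})+\Big(\frac35+2\sqrt5\Big)\frac\eta a+\frac{5\eta^2}{a^2}\Big)\Psi_t(H,a).$$
If $a\ge20/\sqrt\kappa$, then $\eta\le a^2/200$ and the factor is at most $1-a/50+3(a-a_{t+1})$. As in Lemma A.4, inequality (8) follows whenever $a_t\ge20/\sqrt\kappa$. The argument for Assumption 4.1, with $k=\max(20,k_*)$, now gives $N=O(S)$. □

## B Lower bounds

### B.1 The slow coordinate

For a parameter $a$ with $16m\le a^2\le1/16$, put
$$\nu=m/a,\qquad n_0=\lfloor1/(4a)\rfloor,\qquad \beta=(1-a)/(1+a).$$
Bernoulli's inequality gives $(1-2a)^{n_0}\ge1/2$, and hence
$$\sum_{n=0}^{n_0}(1-2a)^n\ge\frac1{8a}. \tag{9}$$

**Lemma B.1.** *Let $s$ be a coordinate such that $ms\le\partial_sf\le3ms$ whenever $s>0$. Let $s_j$ be its value at $x_j$, with $s_0>0$. If $a_j\ge0.9a$ for all $j\le t$, then for these $j$,*
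$$0<s_j-s_{j+1}\le4\nu s_j,\qquad s_{j+1}^2\ge e^{-9\nu(j+1)}s_0^2,$$
*and the $s$-coordinate of $y_{j+1}$ is at least $s_{j+1}$. If also $t\ge n_0$ and $a_j\le a$ for $1\le j\le t$, then $s_t-s_{t+1}\ge\nu s_t/8$.*

*Proof.* Let $g_j=\partial_sf(x_j)$, and let $-V_j$ be the $s$-coordinate of $v_j$. Then
$$V_0=g_0,\qquad V_{j+1}=\beta_jV_j+g_{j+1},\qquad s_j-s_{j+1}=\beta_jV_j+g_j,$$
where $0\le\beta_j\le1-a$.

We show by induction that $0<V_j\le4\nu s_j$, which holds for $j=0$. It implies $0<s_j-s_{j+1}\le(4(1-a)+3a)\nu s_j\le4\nu s_j$. Since $4\nu\le a/4$, we have $1-a\le(1-3a/4)(1-4\nu)$, and so
$$0<V_{j+1}\le(1-3a/4)\,4\nu s_{j+1}+3a\nu s_{j+1}=4\nu s_{j+1}.$$
The exponential bound follows from $\nu\le1/64$. The $s$-coordinate of $y_{j+1}$ equals $s_{j+1}+\beta_jV_j$.

For the last claim, unroll the recursion using $g_j\ge ms_t$, and $\beta_j\ge1-2a$ for $j\ge1$. This gives $s_t-s_{t+1}\ge ms_t\sum_{n=0}^t(1-2a)^n$. Now apply (9). □

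### B.2 Quadratic case

**Proposition B.2.** *There are a quadratic in $\mathcal F(1,m)$ of dimension at most three, a point $x_0$ and an estimate $m_0\in[m,1]$ with $N=\Omega(S)$.*

*Proof.* For $f(x)=mx^2/2$ and $m_0=m$, the iterates are $y_t=(1+t\sqrt m)(1-\sqrt m)^ty_0$. Thus $N\ge\frac14\sqrt\kappa\log(1/\varepsilon)$. This is $\Omega(S)$ if $\varepsilon\le1/\kappa$ or if $\kappa$ is bounded by an absolute constant.

Now let $\kappa$ be large and $\varepsilon>1/\kappa$. Set
$$a^2=\frac{16m\log\kappa}{\log(1/\varepsilon)},\qquad m_0=a^2,\qquad T=\Big\lfloor\frac{\log\kappa}{64a}\Big\rfloor=\Theta(S).$$
Note that $16m\le a^2\le8m\log\kappa$. Let
$$\varphi_1=\sqrt a,\qquad\varphi_2=\sqrt a+a^{5/4},\qquad\lambda_i=a^2+(1-a^2)\sin^2\varphi_i\in[a/2,2a].$$
Take $f(x)=\frac12\langle Hx,x\rangle$ with $H=\operatorname{diag}(m,\lambda_1,\lambda_2)$, and $x_0=(m^{-1/2},\lambda_1^{-1/2},\lambda_2^{-1/2})$. Then $\Delta=3/2$.

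We show that $m_t=a^2$ for $t\le T$. Suppose that this holds up to some $t<T$. By (1), the $\lambda_i$-coordinate $U_j$ of $u_j$ satisfies, for $0\le j\le t$,
$$U_j=(1-\lambda_i)\big((1+\beta)U_{j-1}-\beta U_{j-2}\big),\qquad U_{-2}=0,\quad U_{-1}=-\frac{\sqrt{\lambda_i}}{1-\lambda_i}.$$
The characteristic roots are $\rho_ie^{\pm\mathrm i\varphi_i}$, where $\rho_i^2=\beta(1-\lambda_i)\ge e^{-8a}$. Since $\lambda_i\ge\sin^2\varphi_i$,
$$U_t^2=U_{-1}^2\,\rho_i^{2(t+1)}\frac{\sin^2((t+2)\varphi_i)}{\sin^2\varphi_i}\ge\kappa^{-1/8}\sin^2((t+2)\varphi_i).$$

Put $n=t+2$. If $n\le a^{-1/2}$, then $\sin(n\varphi_1)\ge\sqrt a$. Otherwise $n(\varphi_2-\varphi_1)\in[a^{3/4},1]$ for large $\kappa$, and
$$|\sin n\varphi_1|+|\sin n\varphi_2|\ge\sin\big(n(\varphi_2-\varphi_1)\big)\ge a^{3/4}/2.$$
In both cases, one of the two coordinates has $U_t^2\ge\kappa^{-1/8}a^{3/2}/16\ge\kappa^{-7/8}/2$.

By Lemma B.1, the first coordinate of $u_t$ has square at most $16m/a^2$. As $\lambda_i^2-a^4\ge a^2/5$,
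$$\|Hu_t\|^2-a^4\|u_t\|^2\ge a^2\big(\kappa^{-7/8}/10-16/\kappa\big)>0.$$
So $c_{t+1}>a^2$, which completes the induction.

For $t\le T$, Lemma B.1 gives $f(y_t)/\Delta\ge\frac13e^{-9\nu T}\ge\frac13\varepsilon^{1/100}>\varepsilon$. Hence $N>T$. □

### B.3 General case

We construct the function along the run, in the manner of a resisting oracle [Nemirovski and Yudin, 1983]. Rotating trajectories and mollification also appear in the heavy-ball counterexamples of Goujaud et al. [2023]. Here the rotation is small and serves only to mislead the estimator.

Write the points of $\mathbb R^4$ as $(s,r,\xi)\in\mathbb R\times\mathbb R\times\mathbb C$, and the iterates as $x_t=(s_t,r_t,\xi_t)$.

**Proposition B.3.** *There are absolute constants $\alpha\in(0,1/10)$ and $C$ with the following property. Suppose that*
$$m\le\alpha^3a^2,\qquad a^{5/2}\le\alpha^2m. \tag{10}$$
*For every $T\ge1$ and $m_0\in[(1-\alpha)a^2,1]$, there are a point $x_0$ and a $C^\infty$ function*
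$$f(s,r,\xi)=ms^2+\tfrac12a^2r^2+\tfrac12a|\xi|^2+P(s,\xi)$$
*in $\mathcal F(1,m)$ such that:*

1. *$P=0$ for $s\le s_T/2$, and everywhere $\|\nabla^2P\|\le Ca^{5/2}$ and $\|\nabla^3P\|\le Ca^4/(ms_T)$;*
2. *$m\le\Delta\le2m$, and $s_t^2\ge e^{-9\nu t}$ and $f(y_t)\ge\frac14e^{-9\nu t}\Delta$ for all $t\le T$.*

*Proof.* In this proof, the constants in $O(\cdot)$ do not depend on $\alpha$, which is chosen sufficiently small. Conditions (10) imply $\sqrt a\le\alpha^5$ and $\nu\le\alpha^3a$. Set
$$F=200am,\qquad \ell=\alpha\nu/\sqrt a,\qquad r_0=\frac{6m}{\alpha a^2},\qquad x_0=(1,r_0,0).$$
Let $H$ be the Hessian of $f-P$.

**Step 1: a family of perturbations.** Fix a smooth probability density $\sigma$ supported in $[0,1]$. Fix a smooth, compactly supported map $\psi:\mathbb C\to\mathbb C$ with $\psi(z)=z$ for $|z|\le1$. Given a compactly supported step function $\Gamma:\mathbb R\to\mathbb C$ with $|\Gamma|\le1$, define
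$$G(\tau)=\int_0^1\Gamma(\tau-\ell\theta)\sigma(\theta)\,d\theta,\qquad P(s,\xi)=-F\ell s^2\operatorname{Re}\Big[\overline{G(-\log s)}\,\psi\Big(\frac\xi{\ell s}\Big)\Big]$$
for $s>0$, and $P=0$ for $s\le0$. Then $P$ is smooth and compactly supported in $\{s>0\}$.

We have $|G^{(j)}|=O(\ell^{-j})$ for $j\le3$, and $\ell\le1/2$. Each differentiation of $P$ therefore costs a factor $O(1/(\ell s))$:
$$\|\nabla P\|=O(Fs),\qquad\|\nabla^2P\|=O\Big(\frac F\ell\Big)=O\Big(\frac{a^{5/2}}\alpha\Big),\qquad\|\nabla^3P\|=O\Big(\frac F{\ell^2s}\Big)=O\Big(\frac{a^4}{\alpha^2ms}\Big). \tag{11}$$
For small $\alpha$, this gives $\|\nabla^2P\|\le m$, and $|\partial_sP|\le ms$ for $s>0$. So, for every $\Gamma$, the function $f$ belongs to $\mathcal F(1,m)$ and the coordinate $s$ satisfies the gradient hypothesis of Lemma B.1. Moreover,
$$-\nabla_\xi P=Fs\,G(-\log s)\qquad\text{when }|\xi|\le\ell s. \tag{12}$$

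**Step 2: choosing $\Gamma$ along the run.** Put
$$\zeta=\frac{(1-a)(1+\mathrm i\sqrt a)}{1+a}=\rho e^{\mathrm i\varphi},\qquad\text{so that}\quad 1-2a\le\rho\le1-a,\quad\varphi=\arctan\sqrt a.$$
The numbers $\zeta$ and $\bar\zeta$ are the roots of $z^2-(1-a)(1+\beta)z+(1-a)\beta$.

Start with $\Gamma=0$, and write $\tau_t=-\log s_t$. For $n_0\le t<T$, after computing $x_{t+1}$ and before evaluating its gradient, set
$$\Gamma=e^{\mathrm i\varphi t}\quad\text{on }[\tau_t,\tau_{t+1}).$$
The induction below shows that $s_t$ is positive and strictly decreasing. Since $G(\tau)$ depends only on the values of $\Gamma$ to the left of $\tau$, this update leaves $f$ and $\nabla f$ unchanged on $\{s\ge s_t\}$. Hence $x_0,\dots,x_T$ are the true iterates of Algorithm 1 on the final function.

Let $z_t$ be the $\xi$-component of $y_t$. Let $d_t=z_t-z_{t-1}$, with $d_0=0$. We prove by induction on $t\le T$ that
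$$m_t\ge(1-\alpha)a^2,\qquad|\xi_t|\le\ell s_t,\qquad|d_t|\le Fs_t/a. \tag{13}$$
This holds for $t=0$. Assume it for all indices up to some $t<T$. Lemma B.1 gives $(1-4\nu)s_j\le s_{j+1}<s_j$ for $j\le t$.

The first step lies in the $(s,r)$-plane, in a region where $P=0$. Thus $c_1\le a^2$, and $(1-\alpha)a\le a_j\le a$ for $1\le j\le t$. Consequently
$$|\beta_j-\beta|\le2\alpha a\quad(1\le j\le t),\qquad \tau_{j+1}-\tau_j\ge\nu/8\quad(n_0\le j\le t). \tag{14}$$

**Step 3: the resonant response.** If $t<n_0$, all $\xi$-components up to time $t+1$ vanish, and the last two bounds in (13) persist. Let $t\ge n_0$. By (12), for $n_0\le j\le t$,
$$z_{j+1}=(1-a)(z_j+\beta_{j-1}d_j)+Fs_jG(\tau_j).$$
By (13) and (14), this can be written as
$$z_{j+1}-(1-a)(1+\beta)z_j+(1-a)\beta z_{j-1}=Fs_j\widetilde G_j,\qquad|\widetilde G_j-G(\tau_j)|\le2\alpha.$$
The initial values are zero, so
$$z_{t+1}=F\sum_{j=n_0}^ts_j\widetilde G_j\frac{\zeta^{t-j+1}-\bar\zeta^{t-j+1}}{\zeta-\bar\zeta},\qquad d_{t+1}=F\sum_{j=n_0}^ts_j\widetilde G_j\big(\gamma\zeta^{t-j}+\bar\gamma\bar\zeta^{t-j}\big), \tag{15}$$
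where
$$\gamma=\frac{\zeta-1}{\zeta-\bar\zeta}=\frac12+\frac{\mathrm i\sqrt a}{1-a}.$$
Since $1\le s_j/s_t\le(1-4\nu)^{-(t-j)}$ and $\rho/(1-4\nu)\le1-a/2$, summing geometric series gives
$$\sum_j\rho^{t-j}\frac{s_j}{s_t}\le\frac2a,\qquad\sum_j\rho^{t-j}\Big(\frac{s_j}{s_t}-1\Big)=O\Big(\frac\nu{a^2}\Big)=O\Big(\frac\alpha a\Big). \tag{16}$$

If $j\ge n_0+8\alpha/\sqrt a$, then (14) shows that $G(\tau_j)$ is an average of numbers $e^{\mathrm i\varphi j'}$ with $0<j-j'\le8\alpha/\sqrt a+1$. Hence $\widetilde G_j=e^{\mathrm i\varphi j}+O(\alpha)$. For the remaining $O(a^{-1/2})$ indices, $\widetilde G_j=O(1)$.

In the formula for $d_{t+1}$, replace $s_j$ by $s_t$, then $\widetilde G_j$ by $e^{\mathrm i\varphi j}$, and then $\gamma$ by $1/2$. By (16) and $\sqrt a\le\alpha$, each replacement causes an error of $O(\alpha Fs_t/a)$. What remains is
$$\frac{Fs_t}2e^{\mathrm i\varphi t}\sum_{n=0}^{t-n_0}\big(\rho^n+\rho^ne^{-2\mathrm i\varphi n}\big).$$
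The second geometric sum has modulus at most $2/|1-\rho e^{-2\mathrm i\varphi}|=O(a^{-1/2})$. Therefore
$$d_{t+1}=\frac{Fs_t}a\big(B_te^{\mathrm i\varphi t}+O(\alpha)\big),\qquad B_t=\frac a2\sum_{n=0}^{t-n_0}\rho^n\le\frac12. \tag{17}$$
For small $\alpha$, this gives $|d_{t+1}|\le Fs_{t+1}/a$. By (15) and (16),
$$|\xi_{t+1}|\le|z_{t+1}|+|d_{t+1}|=O(Fs_t/a^{3/2})=O(a/\alpha)\,\ell s_t\le\ell s_{t+1}.$$
The last two bounds in (13) thus hold at $t+1$.

**Step 4: the estimate does not drop.** Write $u_t=(u^s,u^r,u^\xi)$. Early in the run, the coordinate $r$ hides the slow direction. Later, the resonant coordinate does.

*Case 1: $t\le2n_0$.* By (1), each $-u_j$ is a combination of $\nabla f(x_0),\dots,\nabla f(x_j)$ with nonnegative scalar coefficients of sum at most $j+2$. Since $\partial_rf=a^2r$, induction gives
$$r_0\ge r_j\ge r_0\big(1-a^2j(j+3)/2\big)\ge r_0/2\qquad(j\le t).$$
So $\partial_rf(x_j)\ge3m/\alpha$, whereas $0<\partial_sf(x_j)\le3m$. It follows that $|u^s|\le\alpha|u^r|$, and
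$$\|Hu_t\|\ge a^2\sqrt{|u^r|^2+|u^\xi|^2}\ge(1-\alpha^2/2)a^2\|u_t\|.$$

*Case 2: $t>2n_0$.* By (9), $B_t\ge1/16$. Insert (17), at $t$ and at $t-1$, into $u^\xi=(1+\beta_t)d_{t+1}-\beta_{t-1}d_t$. The quantities $B_t-B_{t-1}$, $\varphi$, $s_{t-1}/s_t-1$ and $\beta_t-\beta_{t-1}$ are all $O(\alpha)$. Hence
$$|u^\xi|\ge\frac{Fs_t}a\big(B_t-O(\alpha)\big)\ge\frac{Fs_t}{20a}=10ms_t\ge2a|u^s|,$$
where the last step uses $|u^s|\le4\nu s_t$. Thus $(a^2-a^4)|u^\xi|^2\ge a^4|u^s|^2$, and $\|Hu_t\|\ge a^2\|u_t\|$.

In both cases, $\|\nabla^2P\|\le m\le\alpha^3a^2$ gives
$$c_{t+1}\ge(1-\alpha^2/2-\alpha^3)a^2>(1-\alpha)a^2.$$
This completes the induction.

**Step 5: conclusion.** The function $G$ vanishes beyond $\tau_T+\ell$, so $P=0$ for $s\le s_T/2$. Item 1 follows from (11), with $\alpha$ now fixed.

Since $P$ vanishes at $x_0$, we have $\Delta=m+18m^2/(\alpha^2a^2)\in[m,2m]$. Strong convexity and Lemma B.1 give $f(y_t)\ge\frac m2s_t^2\ge\frac m2e^{-9\nu t}$, which proves item 2. □

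### B.4 Main result

*Proof of Theorem 4.5.* Quadratics satisfy every assumption, so Proposition B.2 supplies the term $S$. For a sufficiently small absolute constant $c>0$, choose
$$a=c(\chi m)^{2/5}\ \text{ under Assumptions 4.1 and 4.2},\qquad a=c\chi^{1/4}\sqrt m\ \text{ under Assumption 4.3}.$$
The ranges of $\chi$ ensure the second condition in (10). Moreover, $X=\Theta(a\kappa\log(1/\varepsilon))$ under Assumption 4.1, and $X=\Theta(a\kappa)$ otherwise.

If $X=O(S)$, the quadratic suffices. This includes every case in which the first condition in (10) fails. Otherwise we apply Proposition B.3 with $m_0=1$.

*Assumption 4.1.* Take $T=\lfloor\log(1/\varepsilon)/(28\nu)\rfloor$. The assumption holds because $Ca^{5/2}\le\chi m$. For $t\le T$,
$$f(y_t)/\Delta>\tfrac14\varepsilon^{1/3}\ge\varepsilon.$$
Thus $N\ge T+1=\Omega(X)$.

*Assumptions 4.2 and 4.3.* Take $T=\lfloor(\log8)/(28\nu)\rfloor$. Then $f(y_t)>\Delta/8\ge\varepsilon\Delta$ for $t\le T$, so $N=\Omega(a\kappa)=\Omega(X)$. Here $s_T^2\ge1/2$ and $1\le R\le\sqrt2$, and $P$ vanishes on the ball of radius $1/3$. By item 1 of Proposition B.3, Assumption 4.2 holds with parameter $O(a^{5/2}/m)$, and Assumption 4.3 holds with parameter $O(a^4/m^2)$. For the respective choice of $a$ and small $c$, that parameter is at most $\chi$.

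*Sampled initialization.* Take any of the instances above, with its prescribed estimate $\mu=m_0$ and a finite horizon through which $f(y_t)>\varepsilon\Delta$. Append $n$ coordinates $x'$ that start at zero, and add $\frac\mu2\|x'\|^2$ to $f$. These coordinates never move, and the class, $\Delta$ and $\chi$ are unchanged.

By the law of large numbers, the sampled secant ratio tends to $\mu$ in probability as $n\to\infty$. Up to the horizon, all steps $u_t$ are nonzero, so the iterates depend continuously on $m_0$ near $\mu$. This dependence does not involve $n$. The finitely many strict inequalities $f(y_t)>\varepsilon\Delta$ therefore hold with probability at least $0.99$ once $n$ is large. □

**Remarks** Appending an idle coordinate of curvature $L$ makes $L$ the exact smoothness constant of each instance.

The lower bounds for a prescribed $m_0$ also apply to the variant of Cavalcanti et al. that reduces $m_t$ by at least a fixed factor whenever $c_{t+1}<m_t$. That test is never triggered up to the horizon in Proposition B.2, or in Proposition B.3 with $m_0=(1-\alpha)a^2$.
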